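# A Painlevé Paradox in Uncertainty Estimation-Based Control Barrier Functions and Its Removal by Cost Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the uncertainty of a control affine system depends on the input, an uncertainty estimator and a control barrier function (CBF) safety filter form a feedback loop. We determine how much uncertainty this loop tolerates, for a CBF of relative degree one, a noise-free first-order estimator with a large scalar gain $\lambda$, and unconstrained inputs. The answer is an explicit loop gain. If it is uniformly below one, the filter is safe with margins of order $1/\lambda$ and an input bound independent of $\lambda$, however fast the uncertainty varies. If it exceeds one at some state, an admissible uncertainty with a large enough bounded disturbance drives the input to order $\lambda$. Unmatched uncertainty can do so with no disturbance at all, by the mechanism of the Painlevé paradox of frictional contact. For ellipsoidal uncertainty, we give a closed-form compensation matrix and cost weight that bring the loop gain below one whenever any left inverse and weight can. For underactuated systems with at least two inputs, this is the only such design that is independent of the CBF, up to scaling of the cost. For the tracked robot, CBF, and cost of Daş and Burdick, the critical slip angle at large $\lambda$ is $\arctan 0.2\approx11.3^\circ$. Reweighting the cost moves it to any value below $90^\circ$.

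**Index Terms**—Control barrier functions, Painlevé paradox, robotics, robust control, uncertainty estimation

## I. Introduction

Autonomous systems must remain safe although their models are inexact. Control barrier functions (CBFs) enforce safety through a quadratic program (QP) that minimally changes a nominal input [2]. Robust versions guard against the worst disturbance [3], or against the worst sector-bounded input uncertainty by means of a second-order cone program [4]. Input-to-state safe designs now cover unmatched disturbances as well [5]. These methods do not adapt to the uncertainty that is actually present.

Disturbance observers reduce the resulting conservatism [6]–[8]. Daş and Burdick [1] extended this approach to uncertainty that depends on the input and is partly unmatched, such as the slip of a tracked robot. Their filter cancels the matched part of the estimate and places the rest in the CBF constraint. Its guarantees assume bounds on the uncertainty and on its time derivative.

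For input-dependent uncertainty, these bounds are properties of the closed loop. The estimate changes the input, and the input changes the quantity being estimated. Consider a robot that points slightly away from a wall while sliding toward it. The filter speeds the robot up to escape. This increases the slide, so the estimate grows and the filter asks for more speed. We ask when such a loop settles, and how the filter should be designed so that it does.

To our knowledge, earlier work does not address this question. Restrictions on input gain error are classical for disturbance observers without a safety filter [9], [10]. Wang and Xu [11] note that derivative bounds on a total disturbance involve the input, and avoid them for disturbances of the form $p(x)w(t)$. Alan et al. [7] show by linearization that input delay limits the observer gain. Choi et al. [12] study internal dynamics under an active filter. Mousavi, Mestres, and Ames [13] compute exact stability margins of a filtered linear system under scalar perturbations of the correction term, without an estimator.

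Our contributions concern CBFs of relative degree one and the noise-free estimator of [1] with a large scalar gain $\lambda$. Inputs are unconstrained, except in Theorem 6.

1. We find a sharp loop gain $\gamma$. If $\gamma<1$ uniformly, margins of order $1/\lambda$ give safety without any derivative bound. If $\gamma>1$ somewhere and the disturbance bound is large enough, the input cannot be bounded independently of $\lambda$.
2. We identify states at which no estimator can be accurate. The obstruction is that of the Painlevé paradox [14], [15].
3. For ellipsoidal uncertainty, we give a filter with $\gamma<1$ whenever no admissible input matrix loses rank or loses authority over the CBF. The filter is still a QP, and we prove a uniqueness property for it.
4. We compute the critical slip angle for the robot of [1]. We also show that its input limits do not prevent the failure.

Section II gives preliminaries and states the problem. Section III contains the general results, Section IV treats the robot, and Section V concludes.

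## II. Preliminaries

***Notation:*** $\|\cdot\|$ denotes the Euclidean norm or an induced operator norm, $[s]_+\triangleq\max\{s,0\}$, and gradients are row vectors.

We consider the system

$$\dot x=\hat f(x)+\hat g(x)u+\Delta(t,x,u),\qquad x(0)=x_0, \tag{1}$$

on an open set $X\subset\mathbb R^n$, with $u\in\mathbb R^m$. The safe set is $\mathcal C\triangleq\{x\in\mathbb R^n:h(x)\ge0\}$, where $h$ is continuously differentiable.

### A. Input-Dependent Uncertainty

Fix matrix functions $B(x)$ and $S(x)$, a bound $\bar d\ge0$, and any norm $|\cdot|$ on the domain of $B$. Matrices acting on that domain carry the operator norm induced by $|\cdot|$.

**Definition 1 (Admissible uncertainty).** The uncertainty is *admissible* if

$$\Delta=d+B(x)w,\qquad \|d\|\le\bar d,\qquad |w|\le\|S(x)u\|, \tag{2}$$

where $d$ and $w$ are measurable in $t$ and continuous in $(x,u)$.

No rate bound is imposed. The input-dependent part is *matched* if $\operatorname{Im}B\subset\operatorname{Im}\hat g$, which we do not assume.

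### B. The Estimator and the Safety Filter

The estimator of [1], with gain $\lambda I$ and no noise, is

$$\hat\Delta=\lambda x-\xi,\qquad \dot\xi=\lambda(\hat f+\hat gu+\hat\Delta),\qquad\hat\Delta(0)=0. \tag{3}$$

With $e\triangleq\Delta-\hat\Delta$, it satisfies

$$\dot{\hat\Delta}=\lambda e,\qquad \hat\Delta(t)=\int_0^t\lambda\, \mathrm e^{-\lambda(t-t')}\Delta(t')\,dt'. \tag{4}$$

Take a nominal controller $\mathbf k_d(x)$, a compensation matrix $K(x)\in\mathbb R^{m\times n}$, a weight $R(x)\succ0$, a rate $\alpha>0$, and a margin $\mu(t,x)$. The filter applies $u=\bar u-K\hat\Delta$, where $\bar u$ solves

$$\begin{aligned}\min_{\bar u\in\mathbb R^m}\ \ &(\bar u-\mathbf k_d)^\top R\,(\bar u-\mathbf k_d)\\ \text{s.t.}\ \ &\nabla h\,\big(\hat f+\hat g(\bar u-K\hat\Delta)+\hat\Delta\big)\ge-\alpha h+\mu .\end{aligned} \tag{5}$$

In [1], $K$ is the pseudo-inverse $\hat g^\dagger$ and $R=I$. Theorems 3 and 4 of that paper correspond to two choices of $\mu$. Define

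$$\begin{gathered}a\triangleq(\nabla h\,\hat g)^\top,\qquad q\triangleq\frac{R^{-1}a}{a^\top R^{-1}a},\qquad \ell\triangleq\nabla h\,(I-\hat gK),\\ K_h\triangleq K+q\ell,\qquad c\triangleq-\alpha h-\nabla h\,\hat f-a^\top\mathbf k_d .\end{gathered} \tag{6}$$

The constraint reads $a^\top(\bar u-\mathbf k_d)\ge\mu+c-\ell\hat\Delta$. Hence $u=\mathbf k(x,\hat\Delta,\mu)$, where

$$\mathbf k(x,p,\mu)\triangleq\mathbf k_d-Kp+q\,[\mu+c-\ell p]_+ . \tag{7}$$

**Assumption 1.** On $X$, we have $a\ne0$, and $\hat f,\hat g,\nabla h,B,S,K,q,\mathbf k_d$ are bounded and Lipschitz. The margin is continuous and satisfies $0\le\mu\le\bar\mu$, where $\bar\mu>0$ does not depend on $\lambda$.

This assumption is in force whenever we consider trajectories.

**Problem 1.** For which classes (2) is the closed loop safe, with vanishing margin and uniformly bounded input, as $\lambda\to\infty$? Which $K$ and $R$ tolerate the most uncertainty?

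## III. Main Result

This section first proves a safety condition, then shows that it is sharp, and finally optimizes the filter.

### A. Safety Below Unit Loop Gain

By (7), the estimate is fed back through $K$ when the constraint is inactive, and through $K_h$ when it is active.

**Definition 2 (Loop gain).** The *loop gain* at $x$ is

$$\gamma(x)\triangleq\max\big\{\|SKB\|,\ \|SK_hB\|\big\}. \tag{8}$$

**Theorem 1.** *Suppose $\gamma\le\bar\gamma<1$ on $X\cap\mathcal C$. There are constants $\lambda_0,c_1,c_2,\bar U$, independent of $\lambda$ and given in (10), with the following property. If*

$$\lambda>\lambda_0,\qquad\mu\ge c_1/\lambda,\qquad h(x_0)>c_2/\lambda,$$

*then, for every admissible uncertainty, $h(x(t))>0$ and $\|u(t)\|\le\bar U$ as long as $x(t)\in X$. If $\mathcal C\subset X$, this holds for all $t\ge0$.*

*Proof.* The function $[\cdot]_+$ is nondecreasing and 1-Lipschitz. Therefore, at each time there is $\vartheta\in[0,1]$ such that

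$$u=u_0-\big((1-\vartheta)K+\vartheta K_h\big)\hat\Delta,\qquad u_0\triangleq\mathbf k_d+q[\mu+c]_+ . \tag{9}$$

Let $\|\cdot\|_\infty$ denote the supremum over $X\cap\mathcal C$. On this set $-\alpha h\le0$, so

$$\|u_0\|\le N_0\triangleq\|\mathbf k_d\|_\infty+\|q\|_\infty\big(\bar\mu+\|\nabla h\hat f+a^\top\mathbf k_d\|_\infty\big).$$

Let $N_S>0$ bound $\|S\|$, and let $N_K$ bound $\|K\|$ and $\|K_h\|$. Let $L_B$ and $L_h$ be Lipschitz constants of $B$ and $\nabla h$. Set

$$\begin{gathered}P=\frac{2N_S(N_0+N_K\bar d)}{1-\bar\gamma},\qquad D=\bar d+\|B\|_\infty P,\qquad \bar U=N_0+N_KD,\\ V=\|\hat f\|_\infty+\|\hat g\|_\infty\bar U+D,\qquad \lambda_0=\frac{2N_SN_KL_BV}{1-\bar\gamma},\\ c_2=\|\nabla h\|_\infty D,\qquad c_1=2\alpha c_2+L_hVD.\end{gathered} \tag{10}$$

Consider an interval $[0,T]$ on which $x\in X\cap\mathcal C$.

*Step 1: bounds.* The function $\|Su\|$ is continuous and starts below $P$. Suppose it first equals $P$ at time $t$. On $[0,t]$, equations (2), (4), (9), and (1) give, in turn,

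$$\|\Delta\|\le D,\qquad\|\hat\Delta\|\le D,\qquad\|u\|\le\bar U,\qquad\|\dot x\|\le V.$$

Replacing $B(x(t'))$ by $B(x(t))$ in (4) yields

$$\hat\Delta(t)=B(x(t))\bar w+\tilde d,\qquad|\bar w|\le P,\qquad\|\tilde d\|\le\bar d+L_BVP/\lambda .$$

By (9) and convexity of the norm,

$$\|Su(t)\|\le N_S(N_0+N_K\bar d)+\bar\gamma P+N_SN_KL_BVP/\lambda<P .$$

This is a contradiction, so the four bounds hold on $[0,T]$.

*Step 2: safety.* Let $W\triangleq h-\nabla h\,\hat\Delta/\lambda$, so that $|W-h|\le c_2/\lambda$. By (4), the estimation error cancels in $\dot W$. Almost everywhere,

$$\begin{aligned}\dot W&=\nabla h\,(\hat f+\hat gu+\hat\Delta)-\frac1\lambda\Big(\frac d{dt}\nabla h\Big)\hat\Delta\\ &\ge-\alpha h+\mu-L_hVD/\lambda\ \ge\ -\alpha\,(W-c_2/\lambda).\end{aligned}$$

Since $W(0)=h(x_0)$, we obtain

$$h(x(t))\ge W-c_2/\lambda\ge \mathrm e^{-\alpha t}\big(h(x_0)-c_2/\lambda\big)>0 .$$

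Thus $h$ cannot reach zero while $x\in X$. If $\mathcal C\subset X$, the bounds on $\dot x$ and $\hat\Delta$ give existence for all time. ∎

Step 1 is a peak-to-peak small-gain argument. Step 2 uses the fact that $\xi/\lambda=x-\hat\Delta/\lambda$ is a state predictor. Both devices are familiar from $\mathcal L_1$ adaptive control [16].

*Remark 1.* The error $e$ need not be small, but its average is. Integration by parts gives

$$\Big|\int_{t_1}^{t_2}\nabla h\,e\,dt\Big|\le\frac{2c_2+L_hVD(t_2-t_1)}{\lambda}.$$

While the constraint is active, $\dot h+\alpha h=\mu+\nabla h\,e$. With $\mu=c_1/\lambda$, the true CBF condition is therefore tight on average, up to $O(1/\lambda)$. A worst-case filter in the style of [3], [4] instead reserves $\|\nabla h\|\bar d+\|\nabla hB\|\|Su\|$.

*Remark 2.* The hypotheses on $a$, $q$, and $K_h$ are needed only in a layer $\{0\le h\le h_0\}$ if $\alpha$ is large. Indeed, $D$ does not depend on $\alpha$. If $\alpha h_0>\bar\mu+\|\nabla h\hat f+a^\top\mathbf k_d\|_\infty+\|\ell\|_\infty D$, the constraint is inactive outside the layer. There, (9) holds with $u_0=\mathbf k_d$ and $\vartheta=0$.

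### B. Runaway Above Unit Loop Gain

The converse rests on a lemma about rank-one uncertainty.

**Lemma 1.** *Let $\Delta=b(x)\big(d_0+r(x)^\top u\big)$, with $b,r$ bounded and Lipschitz and $d_0\ge0$ constant. Evaluate all data at $x_0\in X$, and put $u_*\triangleq-Kb+q[-\ell b]_+$. Suppose that $s\triangleq r^\top u_*-1>0$ and that, for some $\varepsilon>0$,*

$$F(\zeta,\mu)\triangleq d_0+r^\top\mathbf k(x_0,\zeta b,\mu)-\zeta\ge\varepsilon\qquad\forall\,\zeta\ge0,\ \mu\in[0,\bar\mu]. \tag{11}$$

*Then there is $\eta>0$ such that, for all large $\lambda$ and every margin,*

$$\|u(t_\lambda)\|\ge\eta\lambda\quad\text{at some time}\quad t_\lambda=O(\lambda^{-1}\log\lambda).$$

*If also $\ell b<0$ and $\nabla h\,b<0$, then $h(x(t_\lambda))\le h(x_0)-\eta$. The constant $\eta$ does not depend on $\mathbf k_d$, $\alpha$, $\bar\mu$, $d_0$, $\varepsilon$, or the value $h(x_0)$.*

*Proof.* Let $z=d_0+r(x)^\top u$, and define $\zeta$ by $\dot\zeta=\lambda(z-\zeta)$ and $\zeta(0)=0$. Let $\varrho(t)=\max_{t'\le t}\|x(t')-x_0\|$. Fix $\rho\in(0,1]$ such that the closed ball of radius $\rho$ about $x_0$ lies in $X$.

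Below, $M$ depends only on the bounds and Lipschitz constants of $\hat g,\nabla h,K,q,b,r$. The constant $N>0$ may depend on all data, but not on $\lambda$ or on the choice of margin.

Suppose that $\dot\zeta\ge0$ and $\varrho\le\rho$ up to the current time. Then $z\ge\zeta\ge0$, and (4) gives $\|\hat\Delta-\zeta b(x_0)\|\le M\varrho\zeta$. By (7),

$$\|u-\mathbf k(x_0,\zeta b,\mu)\|\le\varrho(M\zeta+N),\qquad\|\mathbf k(x_0,\zeta b,\mu)-\zeta u_*\|\le N .$$

Put $v_*=\hat gu_*+(1+s)b$, evaluated at $x_0$. After enlarging $M$ and $N$, we obtain

$$|\dot\zeta/\lambda-F(\zeta,\mu)|\le\varrho(M\zeta+N), \tag{12}$$

$$|\dot\zeta/\lambda-s\zeta|+\|\dot x-\zeta v_*\|+|\dot h-\zeta\,\nabla h(x_0)v_*|\le M\varrho\zeta+N. \tag{13}$$

Under the additional sign conditions, $\nabla h(\hat gu_*+b)=\ell b+[-\ell b]_+=0$, so $\nabla h\,v_*=s\nabla h\,b<0$. Set $\nu=s\min\{1,|\nabla h\,b|\}$ in that case, and $\nu=s$ otherwise. Shrink $\rho$ so that $M\rho\le\nu/4$, and let $Z=4N/\nu$.

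*Phase 1: $\zeta\le Z$.* Initially $\dot\zeta\ge\lambda\varepsilon$. In this phase (13) bounds $\dot x$, so $\varrho=O(1/\lambda)$ for $t\le2Z/(\varepsilon\lambda)$. For large $\lambda$, (11) and (12) then give $\dot\zeta\ge\lambda\varepsilon/2$. By continuity, the conditions $\dot\zeta\ge0$ and $\varrho\le\rho$ persist. Hence $\zeta$ reaches $Z$ by time $2Z/(\varepsilon\lambda)$, with $x=x_0+O(1/\lambda)$.

*Phase 2: $\zeta\ge Z$.* The right side of (13) is now at most $\nu\zeta/2$. Thus

$$s\zeta/2\le\dot\zeta/\lambda\le2s\zeta,\qquad\|\dot x\|\le M'\dot\zeta/\lambda,\qquad M'\triangleq2(\|v_*\|+s)/s .$$

Let $\eta_1=\rho/(2M')$. Until $\zeta=\eta_1\lambda$, we have $\varrho\le\rho/2+O(1/\lambda)<\rho$, so these estimates persist. That level is reached at a time $t_\lambda=O(\lambda^{-1}\log\lambda)$, and then $r^\top u\ge\eta_1\lambda-d_0$.

Under the sign conditions, (13) also gives $\dot h\le-|\nabla h\,b|\,\dot\zeta/(4\lambda)$, with $\nabla h\,b$ evaluated at $x_0$. Integration yields

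$$h(x(t_\lambda))\le h(x_0)-|\nabla h\,b|\,\eta_1/4+O(1/\lambda).$$

Since $\eta_1$ does not involve $N$ or $\varepsilon$, the claims follow. ∎

**Theorem 2.** *Suppose $\gamma(x_0)>1$ at some $x_0\in X\cap\mathcal C$. If $\bar d$ exceeds a constant independent of $\lambda$, there are a time-invariant admissible uncertainty and $\eta>0$ such that the solution from $x_0$ has $\sup_t\|u(t)\|\ge\eta\lambda$ for all large $\lambda$ and every margin.*

*Proof.* Choose $K'\in\{K,K_h\}$ and $w_0$ with $|w_0|=1$ such that $\|SK'Bw_0\|>1$ at $x_0$. Choose the sign of $w_0$ so that $\ell Bw_0\ge0$ if $K'=K$, and $\ell Bw_0\le0$ if $K'=K_h$. With $b(x)=B(x)w_0$, this gives $u_*=-K'b$.

Let $n_0$ be the unit vector along $S(x_0)u_*$, and put $r(x)=S(x)^\top n_0$. Then $s=\|SK'Bw_0\|-1>0$. By (7), $F\ge d_0+s\zeta-N$ for some $N\ge0$ independent of $d_0$, so (11) holds with $d_0=N+1$. The uncertainty

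$$\Delta=d_0Bw_0+Bw_0\,n_0^\top Su$$

is admissible when $\bar d\ge d_0\sup_X\|B\|$. Lemma 1 applies. ∎

### C. The Painlevé Paradox

The first norm in (8) concerns the compensation alone, and is a restriction of the kind known from [9], [10]. The second is created by the filter. We now show that the failure it causes needs no disturbance and cannot be cured by a better estimator.

Let $\Delta=G(x)u$, and suppose that $A\triangleq I+GK$ is invertible at $x_0$. Without the filter, the estimate $\Delta^\circ\triangleq A^{-1}G\mathbf k_d$ is exact, because the input $u^\circ\triangleq\mathbf k_d-K\Delta^\circ$ satisfies $Gu^\circ=\Delta^\circ$. Define

$$\kappa\triangleq1+\ell A^{-1}Gq,\qquad\psi\triangleq-\nabla h\big(\hat f+(\hat g+G)u^\circ\big)-\alpha h=c-\ell\Delta^\circ . \tag{14}$$

Thus $\psi>0$ means that $u^\circ$ violates the true CBF condition, so the filter has to act.

**Theorem 3.** *Suppose $\kappa<0<\psi$ at $x_0$.*

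*(a) For every value $p$ of the estimate and every $\mu\ge0$, the resulting error $e=G\,\mathbf k(x_0,p,\mu)-p$ satisfies*

$$\|e\|\ge\frac{\psi+\mu}{\|\ell A^{-1}\|}.$$

*(b) Suppose also that $G=br^\top$, with $b,r$ bounded and Lipschitz, and that $\det A>0$. Then the input reaches $\eta\lambda$ as in Lemma 1. If $(\ell b)(\nabla h\,b)>0$, then $h$ also falls by $\eta$.*

*Proof.* Put $\varsigma=\mu+c-\ell p=\mu+\psi-\ell(p-\Delta^\circ)$. By (7),

$$e=-A(p-\Delta^\circ)+Gq[\varsigma]_+ .$$

Therefore

$$-\ell A^{-1}e=\mu+\psi+[-\varsigma]_+-\kappa[\varsigma]_+\ \ge\ \mu+\psi, \tag{15}$$

which proves (a).

For (b), we have $\det A=1+r^\top Kb$ and $Ab=(\det A)b$. Hence

$$\kappa\det A=\det A+(\ell b)(r^\top q).$$

In particular $\ell b\ne0$. Changing the signs of both $b$ and $r$ if necessary, we may take $\ell b<0$. Then $s=-\kappa\det A>0$. For $p=\zeta b$ and $d_0=0$, we have $e=F(\zeta,\mu)\,b$, so (15) gives $F\ge\psi\det A/|\ell b|>0$. Lemma 1 applies. ∎

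*Remark 3.* By (15), an exact estimate would make $\phi=[\varsigma]_+$ solve the complementarity problem

$$0\le\phi\ \perp\ \kappa\phi-\psi-\mu\ge0 .$$

The normal force at a sliding rigid contact solves a problem of this form. Its unsolvability for $\kappa<0$ is the inconsistent case of the Painlevé paradox [14], [15]. The fall of $h$ by a fixed amount in vanishing time corresponds to what that literature calls an impact without collision. A larger margin only raises the error bound in (a).

*Remark 4.* If $\|SKB\|<1<\|SK_hB\|$, the matrix $G=br^\top$ constructed for Theorem 2 has $|r^\top Kb|<1$. Hence $\det A>0$ and $\kappa=-s/\det A<0$. If instead $K\hat g=I$ and the uncertainty is matched, then $\ell B=0$ and the two norms agree. For such $K$, the paradox requires uncertainty that is both input-dependent and unmatched.

### D. A Lossless Filter

Let $|\cdot|$ be Euclidean, and suppose that $\Sigma\triangleq BB^\top\succ0$ and $\Gamma\triangleq S^\top S\succ0$. Fix a state. The admissible input matrices are $g_E=\hat g+BES$ with $\|E\|\le1$. Consider two conditions:

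- **(C1)** Every $g_E$ has full column rank.
- **(C2)** Every $g_E$ satisfies $\nabla h\,g_E\ne0$.

**Theorem 4.** *(a) If $\gamma<1$ for some left inverse $K$ of $\hat g$ and some $R\succ0$, then (C1) and (C2) hold.*

*(b) Assume (C1). Then*

$$K_*\triangleq(\hat g^\top\Sigma^{-1}\hat g)^{-1}\hat g^\top\Sigma^{-1},\qquad R_*\triangleq\big(\Gamma^{-1}-(\hat g^\top\Sigma^{-1}\hat g)^{-1}\big)^{-1} \tag{16}$$

*are well defined, and $R_*\succ0$. This pair gives $\gamma<1$ for every row vector $\nabla h$ that satisfies (C2).*

*(c) Assume (C1) and $2\le m<n$. If a left inverse $K$ and a weight $R\succ0$ give $\gamma\le1$ for every $\nabla h$ that satisfies (C2), then $K=K_*$ and $R$ is a positive multiple of $R_*$.*

*Proof.* (a) If $g_Eu=0$ with $u\ne0$, then $Su=-SKBE\,Su$, so $\|SKB\|\ge1$. Next, (6) gives $a^\top K_h=\nabla h$. If $\nabla h\,g_E=0$, then $a^\top=-a^\top K_hBES$. Thus $-1$ is an eigenvalue of $K_hBES$, hence of $SK_hBE$, and $\|SK_hB\|\ge1$.

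(b) For $u\ne0$, the vector $w=-B^\top\Sigma^{-1}\hat gu$ satisfies $\hat gu+Bw=0$. If $\|w\|\le\|Su\|$, some contraction $E$ would map $Su$ to $w$, contrary to (C1). Hence $\hat g^\top\Sigma^{-1}\hat g\succ\Gamma$, and

$$Q\triangleq\Gamma^{-1}-(\hat g^\top\Sigma^{-1}\hat g)^{-1}\succ0 .$$

Every left inverse of $\hat g$ has the form $K_*+Y$ with $Y\hat g=0$. For such $Y$ we have $K_*\Sigma Y^\top=0$, so

$$(K_*+Y)\Sigma(K_*+Y)^\top=\Gamma^{-1}-Q+Y\Sigma Y^\top .$$

It follows that

$$\|S(K_*+Y)B\|<1\iff Y\Sigma Y^\top\prec Q, \tag{17}$$

and likewise with non-strict inequalities.

As $E$ varies, $(\nabla hBES)^\top$ ranges over the vectors $S^\top z$ with $\|z\|\le\|\nabla hB\|$. The least value of $\|z\|^2$ subject to $S^\top z=-a$ is $a^\top\Gamma^{-1}a$. So (C2) is equivalent to $\nabla h\,\Sigma\,\nabla h^\top<a^\top\Gamma^{-1}a$. Write $\nabla h=a^\top K_*+\ell_*$, so that $\ell_*\hat g=0$. The cross term vanishes again, and we obtain

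$$\text{(C2)}\iff\ell_*\Sigma\ell_*^\top<a^\top Qa . \tag{18}$$

For the pair (16), the inactive mode has $Y=0$, which satisfies (17). The active mode has $Y=q\ell_*$ with $q=Qa/(a^\top Qa)$. It satisfies (17) exactly when $(\ell_*\Sigma\ell_*^\top)\,q^\top Q^{-1}q<1$. Since $q^\top Q^{-1}q=1/(a^\top Qa)$, this is (18).

(c) Write $K=K_*+Y$. Fix $a\ne0$ and a nonzero row $l$ with $l\hat g=0$, which exists because $m<n$. Scale $l$ so that $l\Sigma l^\top=a^\top Qa$. By (18), the row $\nabla h=a^\top K_*+tl$ satisfies (C2) for $|t|<1$. The vector $q$ does not depend on $t$, and

$$K_h=K_*+Y_t,\qquad Y_t=(I-qa^\top)Y+t\,ql .$$

By (17) and continuity, $Q-Y_t\Sigma Y_t^\top\succeq0$ for $t=\pm1$. Since $a^\top Y_{\pm1}=\pm l$, both quadratic forms vanish at $a$. Thus $a$ lies in the kernel of both matrices, that is,

$$Qa=\pm(I-qa^\top)Y\Sigma l^\top+(a^\top Qa)\,q .$$

Adding and subtracting these equations shows that both $q$ and $Y\Sigma l^\top$ are multiples of $Qa$.

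The first fact says that every $a\ne0$ is an eigenvector of $RQ$. So $R$ is a multiple of $R_*$. Since $a$ is arbitrary and $m\ge2$, the second fact gives $Y\Sigma l^\top=0$ whenever $l\hat g=0$. Taking for $l$ the rows of $Y$ yields $Y\Sigma Y^\top=0$, so $Y=0$. ∎

The matrix $K_*$ is the Gauss–Markov left inverse. For a fixed $h$, the choice of $K_h$ is a norm-preserving completion problem of the type solved by Parrott [17]. What (16) adds is that one QP cost realizes a valid completion for all $h$ at once.

If the data are Lipschitz and the hypotheses of (b), including (C2), hold on a compact set containing $X$, then $K_*$ and $q$ are bounded and Lipschitz and $\sup\gamma<1$. Theorem 1 then applies.

*Remark 5.* No controller can dispense with (C2) on the boundary. Suppose that $\nabla h\,g_E=0$ at $x_*\in X\cap\partial\mathcal C$, and that $\bar d\|\nabla h\|>\nabla h\hat f$ there. Take $\Delta=d+BESu$, with $d$ constant, of norm $\bar d$, and opposite to $\nabla h(x_*)^\top$. At $x_*$, the derivative $\dot h$ is negative and independent of $u$. For any input bound, $\dot h$ is then uniformly negative near $x_*$, and all solutions starting close enough to $x_*$ leave $\mathcal C$.

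*Remark 6.* The same cost serves several constraints. Let $H$ stack the active gradients, and suppose that every $Hg_E$ has full row rank. Put $J=H\hat g$ and $L=H(I-\hat gK_*)$. The active mode has $Y=QJ^\top(JQJ^\top)^{-1}L$, for which (17) is equivalent to $L\Sigma L^\top\prec JQJ^\top$. This follows from (18), applied to each nonzero combination of the rows of $H$.

## IV. Application to a Tracked Mobile Robot

The robot of [1] has state $(x^I,y^I,\theta)$, input $u=(v,\omega)$, and slip angle $\beta$. Let $\mathbf t=(\cos\theta,\sin\theta,0)^\top$, $\mathbf n=(-\sin\theta,\cos\theta,0)^\top$, and $\mathbf e_3=(0,0,1)^\top$. The model and CBF are

$$\begin{gathered}\hat f=0,\qquad\hat g=[\,\mathbf t\ \ \mathbf e_3\,],\qquad\Delta=d+b\,v,\\ b=(\cos\beta-1)\,\mathbf t+\sin\beta\,\mathbf n,\qquad h=y^I+\xi_\theta\sin\theta+\tau,\end{gathered} \tag{19}$$

with $\xi_\theta>0$ and $X=\mathbb R^3$. We keep the compensation $K=\hat g^\dagger=\hat g^\top$ and take $R=\operatorname{diag}(1,\chi^2)$ with $\chi>0$. The choice in [1] is $\chi=1$.

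### A. The Critical Slip Angle

Define

$$\beta_c\triangleq\arctan\frac{2\xi_\theta}{\chi},\qquad\theta_0\triangleq\arctan\frac{\xi_\theta}{\chi}. \tag{20}$$

**Theorem 5.** *(a) Let $0<\bar\beta<\beta_c$, and let $\mathbf k_d$ be bounded and Lipschitz. The conclusion of Theorem 1 holds for all measurable slips with $|\beta(t)|\le\bar\beta$ and all disturbances with $\|d\|\le\bar d$.*

*(b) Let $\beta\in(-\pi/2,-\beta_c)$ be constant, $d=0$, and $\mathbf k_d=(v_0,0)$ with $v_0>0$. Suppose that*

$$\theta(0)=\theta_0,\qquad0\le\alpha h(x_0)<v_0|\sin(\theta_0+\beta)|/\cos\beta .$$

*For all large $\lambda$ and every margin, $h$ falls by $\eta$ within time $O(\lambda^{-1}\log\lambda)$. Here $\eta>0$ depends only on $\beta$, $\xi_\theta$, and $\chi$.*

*Proof.* We have $a=(\sin\theta,\ \xi_\theta\cos\theta)^\top$ and $\ell=\cos\theta\,\mathbf n^\top$. The first entry $q_1$ of $q$ satisfies

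$$q_1\cos\theta=\frac{\sin\theta\cos\theta}{\sin^2\theta+(\xi_\theta/\chi)^2\cos^2\theta},\qquad|q_1\cos\theta|\le\frac{\chi}{2\xi_\theta}=\cot\beta_c,$$

and $q_1\cos\theta=\cot\beta_c$ at $\theta_0$.

(a) Take $B=[\,\mathbf t\ \ \mathbf n\,]$ and $S=[\,1\ \ 0\,]$. Let the unit ball of $|\cdot|$ be the convex hull of the points $\pm(\cos\beta-1,\sin\beta)$ with $|\beta|\le\bar\beta$. Then $\Delta$ is admissible, $SKB=[\,1\ \ 0\,]$, and $SK_hB=[\,1\ \ q_1\cos\theta\,]$. Therefore

$$\gamma\le1-\cos\bar\beta+\cot\beta_c\sin\bar\beta<1 .$$

(b) Here $G=br^\top$ with $r=(1,0)^\top$. We find $\det A=\cos\beta>0$ and $u^\circ=(v_0/\cos\beta,\,0)$. Moreover,

$$\kappa=\frac{\sin^2\theta+(\xi_\theta/\chi)^2\cos^2\theta+\tan\beta\,\sin\theta\cos\theta}{\sin^2\theta+(\xi_\theta/\chi)^2\cos^2\theta}, \tag{21}$$

which equals $1+\tan\beta\cot\beta_c<0$ at $\theta_0$. Since $\theta_0<\beta_c<|\beta|$, we have $\sin(\theta_0+\beta)<0$, and the hypothesis on $h(x_0)$ gives $\psi>0$. Finally,

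$$\ell b=\cos\theta_0\sin\beta<0,\qquad\nabla h\,b=\sin(\theta_0+\beta)-\sin\theta_0<0 .$$

Theorem 3(b) applies. The data that determine $\eta$ do not depend on position. ∎

In (b), the robot points away from the wall, the commanded speed may be arbitrarily small, and standing still would be safe. Yet the filter drives the robot out of $\mathcal C$ whenever $h(x_0)<\eta$.

For $\xi_\theta/\chi=2$ and $\tan\beta=-3\mu_f$, the numerator of (21) is $1+3\cos^2\theta-3\mu_f\sin\theta\cos\theta$. This is exactly the contact coefficient of Painlevé's uniform rod with friction coefficient $\mu_f$. Formula (20) then returns the classical threshold $\mu_f=4/3$ [14].

With $\xi_\theta=0.1$ and $\chi=1$, as in [1], the critical angle is about $11.3^\circ$. Taking $\chi=0.1$ raises it to $63.4^\circ$, and $\beta_c\to90^\circ$ as $\chi\to0$. The weight has no effect while the filter is inactive. Note that $\chi$ is a length, so with $R=I$ the tolerated slip depends on the unit in which position is measured.

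### B. Input Limits

The QP of [1] also imposes $|v|,|\omega|\le u_m$, with $u_m=0.5$. We now add these constraints to (5). When the QP is infeasible, we apply the input in the box that maximizes the left side of the CBF constraint.

**Theorem 6.** *Let $\chi=1$, $\xi_\theta<1$, $d=0$, and $\mathbf k_d=(v_0,0)$ with $0<v_0\le u_m$. Let $\beta\in(-\pi/2,-2\theta_0)$ be constant, and let $\theta(0)=\theta_0$. There is $h_1>0$ such that, for $0\le h(x_0)<h_1$, all large $\lambda$, and every margin, the QP becomes infeasible within time $O(1/\lambda)$ and the robot leaves $\mathcal C$.*

*Proof.* Put $\sigma=\sin\theta_0=\xi_\theta\cos\theta_0$ and $\sigma'=-\sin(\theta_0+\beta)>\sigma$. Let $\dot\zeta=\lambda(v-\zeta)$ with $\zeta(0)=0$, so that $|\zeta|\le u_m$. Since the input is bounded, (4) gives

$$x=x_0+O(t),\qquad\hat\Delta=\zeta\,b(x_0)+O(t),$$

uniformly in $\lambda$, $\mu$, and $h(x_0)$. We work on a short interval $[0,t_1]$, independent of these quantities, on which $\theta\in(0,\pi/2)$.

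The third entry of $\hat\Delta$ is zero. The unfiltered input is thus $(v_1,0)$, where $v_1=v_0+(1-\cos\beta)\zeta+O(t)$. If the QP is feasible, its optimality conditions give

$$v=\operatorname{sat}(v_1+\phi\sin\theta),\qquad\omega=\operatorname{sat}(\phi\,\xi_\theta\cos\theta),\qquad\phi\ge0,$$

where $\operatorname{sat}$ clips to $[-u_m,u_m]$. Otherwise $v=\omega=u_m$.

In both cases $v\ge\min\{u_m,v_1\}$. For small $t_1$, this keeps $\zeta\ge0$, and so $v_1>0$ and $v\ge v_0-O(t)$. Also $\omega\ge0$, so $\theta\ge\theta_0$ and $\sin\theta\ge\xi_\theta\cos\theta$. It follows that $v\ge\omega$.

At a feasible time, the CBF constraint therefore implies

$$2\sigma v\ge(\sigma+\sigma')\zeta-\alpha h(x_0)-O(t).$$

Adding $(\sigma'-\sigma)v\ge(\sigma'-\sigma)v_0-O(t)$ gives

$$(\sigma+\sigma')(v-\zeta)\ge(\sigma'-\sigma)v_0-\alpha h(x_0)-O(t).$$

Assume $\alpha h(x_0)\le(\sigma'-\sigma)v_0/2$. For small $t_1$, feasibility then implies $v-\zeta\ge\varepsilon$ for a fixed $\varepsilon>0$.

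Consequently $\dot\zeta\ge\lambda\min\{\varepsilon,\,u_m-\zeta\}$ throughout $[0,t_1]$. For $t>u_m/(\varepsilon\lambda)$, we have $\zeta>u_m-\varepsilon$, so the QP is infeasible. From then until $t_1$,

$$\dot h=u_m\big(\sin(\theta+\beta)+\xi_\theta\cos\theta\big)=-u_m(\sigma'-\sigma)+O(t).$$

For small $t_1$, this yields

$$h(x(t_1))\le h(x_0)-u_m(\sigma'-\sigma)t_1/2+O(1/\lambda).$$

Take $h_1=(\sigma'-\sigma)\min\{v_0/(2\alpha),\,u_mt_1/4\}$. ∎

For $\xi_\theta=0.1$, Theorem 6 applies beyond $2\theta_0\approx11.4^\circ$. By contrast, choose $\chi$ so that $\beta_c>|\beta|$. When $\bar d=0$, the bound $\bar U$ in (10) tends to zero with $v_0$ and $\bar\mu$. For small $v_0$ and $\bar\mu$, the reweighted filter never reaches the input limits, and Theorem 5(a) gives safety at the same slip.

*Remark 7.* These results do not contradict the theorems of [1], which assume bounds on $\Delta$ and $\dot\Delta$ and an input that meets the constraint. They show that the closed loop can destroy those hypotheses. They concern large $\lambda$, and make no claim about the experiment in [1], where $\lambda=4$.

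## V. Conclusions and Future Work

For a CBF of relative degree one and a fast first-order estimator, the loop gain (8) decides whether a safety filter tolerates a class of input-dependent uncertainties, apart from the borderline case $\sup\gamma=1$. The filter can destabilize an otherwise stable compensation loop through a Painlevé paradox, so the QP cost affects safety as well as performance. For ellipsoidal uncertainty, the design (16) removes the paradox whenever no admissible input matrix loses rank or loses authority over the CBF.

We have not treated measurement noise, sampling, matrix estimator gains, or general input constraints. The corresponding question for high-order CBFs, where input-dependent uncertainty can lower the true relative degree, also remains open.
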